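\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Sharp interpolation threshold for wide brickwork quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum neural network can reach zero training error only if some choice of its parameters fits the data. Parameter counting predicts when this happens, but known constructions for hardware-efficient circuits lose at least a constant factor. We prove the prediction to leading order for the noiseless one-dimensional brickwork network on $n$ qubits, built either from fixed CZ gates and trainable single-qubit gates or from trainable two-qubit gates. Let $D=2^n$. For every $M$ between $1$ and $D$, a network with $(1+O(n^{-1/5}))(2DM-M^2)$ parameters can map any $M$ orthonormal states exactly to any $M$ orthonormal states, up to a common phase. The leading term cannot be lowered. In particular, every $n$-qubit unitary is a CZ brickwork circuit of depth $(1+o(1))4^n/(2n)$, which is optimal even among ancilla-free CZ circuits with unrestricted connectivity. To fit a unitary, a vanishing fraction of the layers brings the target close, and the rest remove the error in the lazy regime of a frozen tangent kernel. We do not show that gradient descent from a random start finds these solutions.
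\end{abstract}

\maketitle

The number of parameters at which a model can first fit its training data is a basic scale in machine learning. Below it the training error cannot vanish. Above it one can ask how fast an optimizer removes the error. In a quantum neural network (QNN) each parameter belongs to a physical gate, so this scale also fixes the circuit depth that a device must sustain.

Liu \emph{et al.}~\cite{Liu} analyzed QNNs on many qubits through the quantum neural tangent kernel (QNTK)~\cite{QNTK}. For circuits that form unitary designs, and a kernel that stays frozen, they found an exponential decay of the residual error. The rate is of order one once the number $L$ of parameters is of order $D$ or $D^2$, depending on the observable, where $D$ is the Hilbert space dimension. Numerical work suggests a sharper picture: training starts to succeed when $L$ reaches the number of degrees of freedom fixed by the data~\cite{Kiani,Larocca,Haug}. For a hardware-efficient circuit~\cite{Kandala}, however, these works do not show that a solution even exists at that size. A kernel of full rank shows only that the network reaches some open set of targets.

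Here we settle the existence question to leading order for one-dimensional brickwork networks. The result covers every size of the training set and every choice of the data. It does not assume that the network is random or that its kernel is frozen.

We begin with the model and the main theorem. We then describe the two stages of the construction and the passage from unitaries to smaller training sets. Complete proofs are in the Supplemental Material.

{\it Brickwork networks and their threshold.---}Place $n\ge2$ qubits on a line and set $D=2^n$. A brickwork network $U(\vec\theta)$ of depth $T$ has $T$ layers of two-qubit gates, called bricks. Odd layers act on the bonds $(1,2),(3,4),\dots$ and even layers on $(2,3),(4,5),\dots$. We consider two versions.
\begin{itemize}
\item In the \emph{CZ network} every brick is a fixed CZ gate. Each qubit has a trainable single-qubit gate before and after each layer. We set $\nu=4$.
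\item In the \emph{SU(4) network} every brick is a trainable two-qubit gate. We set $\nu=9$.
\end{itemize}
Gates are exact, and there are no ancillas. After redundant rotations are merged, a circuit with $G$ bricks has $L=\nu G+3n$ parameters~\cite{SMB}. For a deep network, $L\approx\nu nT/2$.

The supervised loss of Ref.~\cite{Liu} is
\begin{equation}\label{eq:loss}
\mathcal L(U)=\frac12\sum_{a,i}\big(\bra{\phi_a}U^\dagger O_iU\ket{\phi_a}-y_{a,i}\big)^2 ,
\end{equation}
with feature states $\phi_a$, observables $O_i$ and labels $y_{a,i}$. If the feature states span $M$ dimensions, $\mathcal L$ depends only on the restriction of $U$ to their span. This restriction has
\begin{equation}
d_M=2DM-M^2
\end{equation}
real degrees of freedom.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for both networks, all $n\ge2$ and all $1\le M\le D$.

(a) Suppose that
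\begin{equation}\label{eq:main}
T\ge\big(1+Cn^{-1/5}\big)\frac{2d_M}{\nu n}.
\end{equation}
Then for all orthonormal $\phi_1,\dots,\phi_M$ and all orthonormal $\psi_1,\dots,\psi_M$ there is a $\vec\theta$ such that, up to one common phase, $U(\vec\theta)\ket{\phi_a}=\ket{\psi_a}$ for every $a$.

(b) Suppose that $T<2(d_M-M-3n)/(\nu n)$, and fix any orthonormal inputs. Then almost every choice of orthonormal outputs is out of reach. This remains true if each layer may pair the qubits arbitrarily and each output may carry its own phase.
\end{theorem}

Thus the interpolation threshold is
\begin{equation}
L_*=\big(1+O(n^{-1/5})\big)\,(2DM-M^2).
\end{equation}
Under condition~\eqref{eq:main}, the network attains the minimum of Eq.~\eqref{eq:loss} over the whole unitary group, whatever the observables, the labels and the $M$-dimensional feature space may be. Under the condition in (b), it misses that minimum for orthonormal features, $O_i=\ket{\psi_i}\bra{\psi_i}$, $y_{a,i}=\delta_{ai}$ and almost every choice of the $\psi_i$.

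Two cases stand out. For $M=1$, $(2+o(1))D$ parameters take any input state to a ground state of any observable. For $M=D$, the CZ network is exactly universal at depth
\begin{equation}\label{eq:depth}
(1+o(1))\,\frac{4^n}{2n}.
\end{equation}
By (b), Eq.~\eqref{eq:depth} is also the worst-case CZ depth of an $n$-qubit unitary without ancillas when connectivity is unrestricted. To leading order, neither long-range gates nor a layout adapted to the target is of any help.

We now compare with earlier work. Part (b) is the standard dimension count~\cite{SMB,Iten}; the new statement is (a). Kiani, Lloyd and Maity observed a transition at $D^2$ parameters in unitary learning~\cite{Kiani}. Larocca \emph{et al.} related such transitions to the saturation of the quantum Fisher information~\cite{Larocca}, and Haug and Kim identified the count $d_M-1$ for $M$ training states~\cite{Haug}. Convergence and landscape results for randomized ansatzes appear in Refs.~\cite{You,Anschuetz}.

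In circuit synthesis, depth $O(4^n/n)$ is known without connectivity constraints~\cite{Sun} and on a line~\cite{YAZ}, and the tradeoff with ancillas has been determined~\cite{YZZ}. These results hold up to constant factors. Even for the number of CZ gates, with no constraint on layout or depth, the best published leading term that we know of is $\frac{22}{48}4^n$~\cite{Krol}, against $\frac144^n$ from Eq.~\eqref{eq:depth}. The constructions for isometries in Ref.~\cite{Iten} also lose a factor of about two. Closest to our result is the conjecture of Wierichs, Kottmann and Killoran, supported numerically for $n\le5$, that a CZ brick wall is universal at exactly the counting bound~\cite{WKK}. Theorem~\ref{thm:main} with $M=D$ proves its leading-order form.

{\it The lazy regime.---}To meet the counting bound in depth, almost every qubit must contribute new parameters in almost every layer. Recursive matrix decompositions do not achieve this, because they spend many bricks on control logic. We use instead the mechanism behind Ref.~\cite{Liu}: small changes of many parameters add up almost linearly, even when the generators do not commute.

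For a matrix $A$ and a set $I$ of Pauli strings, let $A_I$ be the part of the Pauli expansion of $A$ that lies in $I$. An ordered partition of the strings defines
\begin{equation}\label{eq:F}
F(A)=\prod_I\exp(iA_I).
\end{equation}
In Pauli coordinates, the tangent kernel of $F$ at $A=0$ is the identity. Gradient descent toward a target $e^{iB}$, with unit learning rate and the Jacobian frozen at $A(0)=0$, reads
\begin{equation}\label{eq:iter}
\begin{split}
A(t+1)&=A(t)-\varepsilon(t),\\
\varepsilon(t)&=-i\log F(A(t))-B .
\end{split}
\end{equation}
Below, $\|\cdot\|$ is the operator norm, and circuits are identified up to a global phase.

\begin{theorem}\label{thm:lazy}
Let $n$ be large, and let $k$ divide $n$, with $n^{1/2}\le k\le n^{3/4}$. There is an ordered partition with the following properties.

(a) For every Hermitian $A$ with $\|A\|\le2^{-11k}$, either network implements $F(A)$ at depth $(1+O(k^{-1/3}))\,2D^2/(\nu n)$.

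(b) For every Hermitian $B$ with $\|B\|\le2^{-12k}$, the iteration~\eqref{eq:iter} stays in that ball, and $\|\varepsilon(t)\|\le4^{-t}\|\varepsilon(0)\|$. Its limit satisfies $F(A)=e^{iB}$.
\end{theorem}

For (a), we cut the chain into sites of $k$ qubits. On one site, concentration of the tangent kernel under a 4-design lets us build a well-conditioned kernel with almost no wasted parameters. We then choose the sets $I$ so that, after a Clifford transformation, a factor in Eq.~\eqref{eq:F} is a tensor product that keeps almost all sites busy.

The difficulty in (b) is the size of the ball. Bounding the nonlinear terms one at a time gives a radius that is a power of $1/D$, and this is too small for our purpose. We order the factors along a tree whose nodes are unions of few cosets of Pauli subgroups. The nonlinear terms at each level then add up in a square-function sense, which gives a radius $D^{-o(1)}$.

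{\it Reaching the lazy regime.---}A general target is far outside that ball. The next result brings it inside at negligible cost.

\begin{theorem}\label{thm:coarse}
For every $n$-qubit unitary $W$ and every $0<r<1$, either network implements a unitary $W'$ with $\|W'-W\|\le r$ at depth
\begin{equation}\label{eq:coarse}
O\!\left(\frac{D^2}{n^2}\,\log^4 n\,\log\frac nr\right).
\end{equation}
\end{theorem}

The proof appends blocks of layers one at a time. Each block multiplies a squared distance to the target by at most $1-1/(36D)$. A block needs only rough values of $D/2$ phases of the gradient. A construction from the theory of coin weighing~\cite{Lindstrom,CantorMills} stores these phases in $O(D/n)$ real angles. This gives a saving of the kind that Lupanov found for Boolean circuits~\cite{Lupanov}.

Take $k\approx n^{3/5}$ and $r\approx2^{-12k}$. The depth~\eqref{eq:coarse} is then a vanishing fraction of the depth in Theorem~\ref{thm:lazy}. Together the two stages give Theorem~\ref{thm:main} for $M=D$.

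{\it Training sets of any size.---}For $M<D$ we write the required map as a product of unitaries on smaller registers, separated by inexpensive gates. This must be done without wasting parameters and without leaving many qubits idle.

When $M$ is nearly of order $D$, a second lazy expansion uses unitaries on $n-O(\log n)$ qubits. When $1\ll M\ll D$, we use $M$ rank-one rotations. Each is made sparse by a Schmidt decomposition across the middle of the chain, and neighboring basis changes merge, as in Refs.~\cite{Knill,PB,Iten,Malvetti}. The two halves then run in parallel. For very small $M$, the first and last basis changes are no longer negligible. We shrink them by rewriting the amplitudes block by block, with a small subspace holding the excess norm.

{\it Discussion.---}We have shown that a wide brickwork network fits arbitrary data as soon as its parameter count exceeds the number of degrees of freedom by a vanishing fraction. Locality and a rigid gate layout therefore do not move the interpolation threshold at leading order. The lazy regime, usually an approximation to the dynamics, serves here to construct exact solutions.

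The estimates are asymptotic and give nothing useful for a few qubits. The exact conjecture of Ref.~\cite{WKK} is not settled by them. Our solutions come from a designed initialization and a staged procedure, and we leave open whether ordinary gradient descent from a random start succeeds at the same depth. The single-site construction uses Clifford points of the network. A new argument would be needed for a fixed non-Clifford entangling gate, or for the symmetric networks discussed in Ref.~\cite{Liu}.

\clearpage
\onecolumngrid
\appendix

\begin{center}
{\Large\bf Supplemental Material}
\end{center}

Section~\ref{s:pre} collects definitions and standard tools. Section~\ref{s:site} treats a single site. Sections~\ref{s:lazy} and~\ref{s:coarse} prove Theorems~\ref{thm:lazy} and~\ref{thm:coarse}, and Section~\ref{s:data} proves Theorem~\ref{thm:main}.

We write $\tau$ for the normalized trace, $\langle A,B\rangle=\tau(A^\dagger B)$ and $\|A\|_2^2=\langle A,A\rangle$. Implied constants are absolute. We take $n$ and $k$ large. Bounded $n$ is absorbed into the constants of Theorems~\ref{thm:main} and~\ref{thm:coarse} by fact (F1) below.

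\section{Preliminaries}\label{s:pre}

\subsection{Running circuits side by side}

The CZ gates of the network cannot be switched off, so we first need a way to decouple parts of the chain. Group the layers into periods of four, and let $J$ be an interval of at least two qubits. A circuit that lasts a whole number of periods is \emph{sealed} on $J$ if every trainable gate not contained in $J$ is the identity. In the CZ network we impose one more condition. Each end qubit of $J$ meets the CZ gate on its outer bond twice per period, and it must receive no single-qubit gate between these two meetings.

CZ gates commute and square to one, so in a sealed circuit all CZ gates not contained in $J$ cancel. For the same reason, sealed circuits on disjoint intervals can run at the same time, and they implement the tensor product.

The \emph{cost} of an $m$-qubit unitary is the least depth that suffices for a sealed implementation, up to a phase, wherever the interval of $m$ qubits is placed. Cost is subadditive under products. Since an empty period is the identity, a tensor product costs at most the largest cost of its factors. We prove all upper bounds for cost, which is stronger than proving them for depth.

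A layer of arbitrary nearest-neighbor gates has cost $O(1)$. To see this for the CZ network, place $e^{i\theta X_a}$ just after the first layer, or just before the fourth layer, of an otherwise empty period. The period then implements $e^{i\theta X_aZ_{a'}}$, where $a'$ is the partner of $a$ in that layer. This respects the seal if $a,a'\in J$, and it can be done on all bonds of one parity at once. Three such rotations, with single-qubit gates between periods, give any two-qubit gate~\cite{SMB}.

\subsection{Standard facts}

A \emph{two-level unitary} acts nontrivially only on the span of two computational basis states. A \emph{rank-one rotation} about a unit vector $v$ is a unitary $1+(e^{i\varphi}-1)\ket v\bra v$.

\begin{itemize}
\item[(F1)] On $m$ qubits, a Clifford unitary, a Pauli rotation, a multiply controlled single-qubit gate and a two-level unitary each need $O(m^2)$ two-qubit gates and no ancillas~\cite{Barenco,AG}. With swaps, each has cost $O(m^3)$. Consequently, a diagonal unitary or a multiplexed rotation involving $s$ of the qubits has cost $O(m^32^s)$. A rank-one rotation about a vector with $s$ nonzero amplitudes has cost $O(m^3s)$. A block-diagonal unitary with blocks of size $s$ has cost $O(m^32^ms)$.

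\item[(F2)] A unitary $U_0\oplus U_1$, controlled by one qubit, equals $(1\otimes U')\Delta(1\otimes U'')$ with $\Delta$ diagonal. Every $m$-qubit unitary is a product of four unitaries on the last $m-1$ qubits and three multiplexed rotations~\cite{QSD}.

\item[(F3)] There is an ensemble of $m$-qubit unitaries $W$, with $W$ and $W^\dagger$ of cost $O(m^3)$, that has the following property. For $t\le4$, every monomial of degree $t$ in the entries of $W$ and degree $t$ in their conjugates has mean within $2^{-50m}$ of its Haar mean. Local random circuits with $O(m^2)$ gates suffice, because their moment operators of fixed order have gap $\Omega(1/m)$~\cite{BHH}. We call this ensemble \emph{the design}. We apply it only to polynomials whose coefficients have total modulus $O(2^{12m})$, so their means differ from the Haar values by $O(2^{-38m})$.

\item[(F4)] A function on $\mathrm U(q)$ that is $1$-Lipschitz in the Frobenius norm has Haar variance $O(1/q)$~\cite{Meckes}.
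\end{itemize}

\subsection{Iteration with a frozen kernel}

\begin{lemma}\label{lem:inv}
Let $0<\rho\le1/20$. Let $F$ be a matrix-valued map, holomorphic in a complex square matrix $A$, that takes Hermitian matrices to unitaries. Suppose that
\begin{equation}
\|F(A)-1-iA\|\le\rho/16\qquad\text{whenever }\|A\|\le\rho .
\end{equation}
Then for every Hermitian $B$ with $\|B\|\le\rho/4$, the iteration~\eqref{eq:iter} stays in the Hermitian ball of radius $\rho/2$. It satisfies $\|\varepsilon(t)\|\le4^{-t}\|\varepsilon(0)\|$ and converges to a solution of $F(A)=e^{iB}$.
\end{lemma}

\begin{proof}
Put $R(A)=-i\log F(A)-A$. Since $\|\log(1+X)-X\|\le\|X\|^2$ for $\|X\|\le1/2$, we have $\|R\|\le\rho/8$ on the ball of radius $\rho$. By Cauchy's estimate, $R$ is $\frac14$-Lipschitz on the ball of radius $\rho/2$. The update is $A\mapsto B-R(A)$, which maps the Hermitian part of this ball into itself. It is therefore a contraction with factor $\frac14$, and $\varepsilon(t)=A(t)-A(t+1)$.
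\end{proof}

We will also use the following bound, which follows by expanding the exponentials:
\begin{equation}\label{eq:crude}
\Big\|\prod_je^{iX_j}-1-i\sum_jX_j\Big\|\le e^s-1-s\le s^2\qquad\text{if }s=\sum_j\|X_j\|\le1 .
\end{equation}

\section{The tangent kernel of a single site}\label{s:site}

A \emph{site} is an interval of $k$ qubits, and $q=2^k$. In this section we fix the position of the site. All bounds are independent of that position.

\subsection{Many distinct generators}

Reading off tangent directions at a Clifford point is a standard device; see for instance Ref.~\cite{Haferkamp}. We need a point at which almost no direction is repeated.

\begin{lemma}\label{lem:seed}
There are distinct nonidentity Pauli strings $P_1,\dots,P_b$ on the site, with $k^5\le b\le k^6$, such that for all angles the product $\prod_je^{i\theta_jP_j}$ has a sealed implementation of depth $(1+O(k^{-1/3}))\,2b/(\nu k)$.
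\end{lemma}

\begin{proof}
Let $\ell=4\lceil\sqrt k\rceil$. A \emph{round} is the following sealed Clifford circuit of depth $\ell$. In the SU(4) network, every brick in the site is a SWAP. In the CZ network, every qubit of the site except the two ends receives a Hadamard gate after every layer.

Call a brick \emph{inner} if its distance from both ends exceeds $\ell+1$. Directly after each inner brick, and before any Hadamard gates, insert $\nu$ Pauli rotations. In the SU(4) network, use the nine strings of weight two on the brick. In the CZ network, use $X$ and $Y$ on each of its two qubits. A round has $(1-O(\ell/k))\,\nu k\ell/2$ insertions.

We claim that an inserted string, pulled back through $s\ge1$ layers of the round, differs from every string inserted at that earlier time. For SWAP gates, its two letters move in opposite directions and are no longer adjacent. For CZ gates, suppose by symmetry that the string sits on the left qubit $a$ of its brick. Pull it back through one CZ layer and one Hadamard layer. The result has a nonidentity letter on $a$, the letter $X$ on $a+1$, and nothing further right. In the preceding layer, $a+1$ is the left qubit of its brick, so the argument repeats. After $s$ layers there are nonidentity letters on $a+s-1$ and $a+s$, whereas inserted strings have weight one. This proves the claim.

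Now concatenate $k^4$ rounds. Split the site into segments of between $w$ and $2w$ qubits, where $w=\lceil7\log_2k\rceil$. Between consecutive rounds, apply independent uniformly random Clifford unitaries to the segments, at cost $O(w^3)$. The total number $b$ of insertions lies between $k^5$ and $k^6$. Pull all inserted strings back to the start, ignoring signs.

Strings from the same round are distinct by the claim. For two strings from different rounds, condition on all the random layers except one that lies between them. The later string enters this layer with a nonidentity restriction to some segment, and that restriction becomes uniform among $4^w-1$ possibilities. The two strings therefore coincide with probability at most $1/(4^w-1)$. Since $b^2<4^w-1$, some choice makes all $b$ strings distinct.

Finally, append the inverse of the total Clifford unitary, at cost $O(k^3)$. The circuit becomes a product of rotations about the pulled-back strings. Its depth is $k^4(\ell+O(w^3))+O(k^3)$, which gives the stated bound.
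\end{proof}

\subsection{A well-conditioned kernel}

\begin{lemma}\label{lem:site}
If $B$ is a Hermitian matrix on $k$ qubits with $\|B\|\le q^{-9}$, then $e^{iB}$ has cost at most $(1+O(k^{-1/3}))\,2q^2/(\nu k)$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the real space of traceless Hermitian matrices, of dimension $d=q^2-1$. We build a list $Y_1,\dots,Y_p$ of unitary conjugates of Pauli strings. The tangent kernel of $\prod_je^{i\theta_jY_j}$ at $\vec\theta=0$ is the operator
\begin{equation}
K=\sum_{j=1}^pY_j\langle Y_j,\cdot\,\rangle
\end{equation}
on $\mathfrak g$. Put $R=(1+qK)^{-1}$ and $\delta=k^{-6}$, and start from the empty list.

\emph{Filling most directions.} Suppose that $\Tr R\ge\delta d$. For a unitary $W$, define the $b\times b$ matrix
\begin{equation}
G_{jl}=\langle WP_jW^\dagger,\,R(WP_lW^\dagger)\rangle .
\end{equation}
By Schur's lemma, the Haar mean of $G$ is $\Tr R/d$ times the identity. Since $\|R\|\le1$, each entry is $4q^{-1/2}$-Lipschitz in the Frobenius norm. By (F3) and (F4), the mean squared Frobenius distance of $G$ from that multiple of the identity is $O(b^2/q^2)$ under the design. This is less than $\delta^2/4$, so some $W$ in the design has $G\ge\delta/2$.

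Append the $b$ generators $WP_jW^\dagger$ to the list. This multiplies $\det(1+qK)$ by $\det(1+qG)\ge(q\delta/2)^b$. Repeat while $\Tr R\ge\delta d$. Since $\Tr K=p$, at every stage
\begin{equation}
(q\delta/2)^p\le\det(1+qK)\le(1+qp/d)^d .
\end{equation}
As long as $p\le2d$, this forces $p\le(1+O(\log k/k))d$. The list grows in steps of $b=o(d)$, so the process stops within this bound.

\emph{Filling the rest.} Let $\mathcal S$ be the span of the eigenvectors of $K$ with eigenvalue below $1/q$. As $\Tr R<\delta d$, its dimension $s$ is at most $2\delta d$. Restrict the $d$ functionals $\langle P,\cdot\,\rangle$, with $P$ a nonidentity Pauli string, to $\mathcal S$. Choose $s$ of them whose determinant has the largest modulus. By Cramer's rule, every one of the $d$ functionals is a combination of the chosen ones with coefficients in $[-1,1]$. If $\Pi$ projects onto the chosen strings, it follows that $\|v\|_2\le d\|\Pi v\|_2$ for $v\in\mathcal S$.

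Write a unit vector of $\mathfrak g$ as $u=v+v'$, with $v\in\mathcal S$ and $v'\perp\mathcal S$. If $\|v'\|_2\ge1/(4d)$, then $\langle u,Ku\rangle\ge1/(16qd^2)$. Otherwise $\|\Pi u\|_2\ge\|v\|_2/d-\|v'\|_2\ge1/(2d)$. Appending the chosen strings adds $\Pi$ to $K$. The final list therefore satisfies
\begin{equation}
K\ge q^{-6},\qquad p\le2q^2 .
\end{equation}

\emph{Depth.} Each group of $b$ rotations is implemented by Lemma~\ref{lem:seed}, with an extra $O(k^3)$ for $W$ and $W^\dagger$. The last $s$ rotations take depth $O(k^3\delta d)$. Hence, for all angles, $\prod_je^{i\theta_jY_j}$ has a sealed implementation of depth $(1+O(k^{-1/3}))\,2q^2/(\nu k)$.

\emph{Inversion.} Define $\theta_j(A)=\langle Y_j,K^{-1}(A-\tau(A))\rangle$, extended complex linearly, and
\begin{equation}
F(A)=e^{i\tau(A)}\prod_je^{i\theta_j(A)Y_j}.
\end{equation}
Then $\tau(A)+\sum_j\theta_jY_j=A$ and $\sum_j|\theta_j|^2\le q^6\|A\|^2$. Thus $|\tau(A)|+\sum_j|\theta_j|\le2q^4\|A\|$. By Eq.~\eqref{eq:crude}, Lemma~\ref{lem:inv} applies with $\rho=1/(64q^8)$, and $\rho/4\ge q^{-9}$.
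\end{proof}

\section{The lazy regime on the whole chain}\label{s:lazy}

\subsection{Products ordered along a tree}

Label the Pauli strings by $\mathcal P=\F_2^{2n}$. A \emph{$\Lambda$-tree} is a rooted ordered tree of subsets of $\mathcal P$ with these properties.
\begin{enumerate}
\item The root is $\mathcal P$, and the children of each internal node partition that node.
\item There are at most $\Lambda$ levels, and each node has at most $\Lambda$ children.
\item For each level there is one subspace $V\subseteq\mathcal P$ such that every node of that level is a union of at most $\Lambda$ cosets of $V$.
\end{enumerate}
Leaves may lie at different levels. Let $F(A)$ be the product~\eqref{eq:F} over the leaves, in their order.

\begin{lemma}\label{lem:tree}
For every complex matrix $A$ with $\|A\|\le1/(9\Lambda^3)$, we have $\|F(A)-1-iA\|\le9\Lambda^3\|A\|^2$.
\end{lemma}

\begin{proof}
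We use the row and column square functions of noncommutative martingale theory~\cite{PX}. For a family of matrices, put
\begin{equation}
\|(X_I)\|_{\rm sq}=\max\Big\{\Big\|\sum_IX_IX_I^\dagger\Big\|,\ \Big\|\sum_IX_I^\dagger X_I\Big\|\Big\}^{1/2}.
\end{equation}
This is a norm, and it does not increase on passing to a subfamily.

Fix a level and its subspace $V$. Let $V^\perp$ label the strings that commute with all strings in $V$. Conjugation by $P_g$, $g\in V^\perp$, multiplies the part $A_c$ on a coset $c$ of $V$ by a character of $V^\perp$. Distinct cosets give distinct characters. By orthogonality,
\begin{equation}
\sum_cA_cA_c^\dagger=\mathbb E_{g\in V^\perp}\,P_gAA^\dagger P_g\le\|A\|^2 .
\end{equation}
By Cauchy--Schwarz, $A_IA_I^\dagger\le\Lambda\sum_{c\subseteq I}A_cA_c^\dagger$ for each node $I$ of the level. These nodes are disjoint, and the same argument applies to $A^\dagger$. Thus at every level
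\begin{equation}\label{eq:sq}
\|(A_I)\|_{\rm sq}\le a:=\sqrt\Lambda\,\|A\|\le\frac1{9\Lambda^2}.
\end{equation}

Let $1+\Delta_I$ be the ordered product of the exponentials of the leaves below $I$. Define
\begin{equation}
\Theta_I=\Delta_I-iA_I\quad\text{for a leaf},\qquad
\Theta_I=\Delta_I-\sum_{J\text{ child of }I}\Delta_J\quad\text{otherwise}.
\end{equation}
By telescoping, $\Delta_I-iA_I$ is the sum of $\Theta_J$ over all nodes $J$ in the subtree rooted at $I$. For a leaf, $\Theta_I=A_I\Gamma A_I$, where $\Gamma$ is a power series in $A_I$ with $\|\Gamma\|\le e-2<1$. For an internal node, group the terms of the product by their first and last factors $\Delta$. This gives
\begin{equation}\label{eq:theta}
\Theta_I=\sum_{J<J'}\Delta_J\,\Gamma_{JJ'}\,\Delta_{J'},\qquad
\Gamma_{JJ'}=\prod_{J<J''<J'}(1+\Delta_{J''}),
\end{equation}
where all indices run over the children of $I$.

We show by induction from the bottom that, at every level,
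\begin{equation}\label{eq:ind}
\|(\Delta_I-iA_I)\|_{\rm sq}\le9\Lambda^2a^2 .
\end{equation}
By Eq.~\eqref{eq:sq}, this implies $\|(\Delta_I)\|_{\rm sq}\le2a$.

Fix a level $l$ and assume these bounds at all deeper levels. For every internal node at level $l'\ge l$, we then have $\|\Gamma_{JJ'}\|\le(1+2a)^\Lambda\le2$. The block matrix $(\Gamma_{JJ'})$ of that node therefore has norm at most $2\Lambda$.

For $I$ at level $l$, the sum of Eq.~\eqref{eq:theta} over the internal nodes of its subtree at level $l'$ has the form $Z_I=X_I\Gamma_IY_I$. Here $X_I$ is the row, and $Y_I$ the column, of the matrices $\Delta_J$ at level $l'+1$ below $I$. The matrix $\Gamma_I$ is block diagonal, so $\|\Gamma_I\|\le2\Lambda$. Since $\|Y_I\|\le2a$,
\begin{equation}
\sum_IZ_IZ_I^\dagger\le(4\Lambda a)^2\sum_IX_IX_I^\dagger\le(4\Lambda a)^2(2a)^2 .
\end{equation}
The same bound holds for $\sum_IZ_I^\dagger Z_I$, so $\|(Z_I)\|_{\rm sq}\le8\Lambda a^2$. In the same way, the leaves at level $l'$ contribute at most $a^2$. Summing over at most $\Lambda$ values of $l'$ proves Eq.~\eqref{eq:ind}. At the root, Eq.~\eqref{eq:ind} is the assertion of the lemma.
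\end{proof}

\subsection{A partition that keeps almost all sites busy}\label{s:frames}

Consider $N\ge4$ sites of $k$ qubits each. On each site, identify the $X$ bits with $\F_q$ by a basis, and the $Z$ bits by its trace-dual basis. Strings are then labeled by $(x,z)\in\F_q^N\times\F_q^N$, and their commutation form is
\begin{equation}
\omega\big((x,z),(x',z')\big)=\operatorname{tr}_{\F_q/\F_2}(x\cdot z'+x'\cdot z).
\end{equation}
The strings on site $i$ have labels $(\alpha e_i,\beta e_i)$, with $\alpha,\beta\in\F_q$. Put
\begin{equation}
\mathcal E=\operatorname{span}(e_3,\dots,e_N),\qquad\mathcal H=\{t\in\F_q^N:t_3+\dots+t_N=0\}.
\end{equation}

Partition $\F_q$ into $\lceil q/(N-2)\rceil$ classes $g$ of at most $N-2$ elements. Name the elements of a class $\lambda_i$, for $3\le i\le|g|+2$. For a class $g$, $u\in\mathcal E$, $t\in\mathcal H$ and $i$ in this range, define
\begin{equation}\label{eq:vwm}
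v_i=e_1+\lambda_ie_2+u+e_i,\qquad w_i=e_i+u_ie_1,\qquad m_i=t+(t\cdot v_i+t_1)e_1 .
\end{equation}
In characteristic two, $v_j\cdot w_i=\delta_{ij}$. Moreover, $v_j\cdot m_i=t\cdot v_j+t\cdot v_i+t_1$ is symmetric in $i$ and $j$. Hence the linear map
\begin{equation}\label{eq:emb}
(\alpha e_i,\beta e_i)\mapsto(\alpha v_i,\ \alpha m_i+\beta w_i)
\end{equation}
preserves $\omega$. By Witt's theorem it extends to a symplectic map of $\mathcal P$, so it is induced by a Clifford unitary. Let $I(g,u,t)$ be the set of right-hand sides of Eq.~\eqref{eq:emb}, over all $i$, all $\alpha\ne0$ and all $\beta$.

The sets $I(g,u,t)$ partition the labels with $x_1\neq0$. Indeed, $x$ determines $\alpha=x_1$, then $g$ and $i$ through $\lambda_i=x_2/\alpha$, and then $u$. The linear map $t\mapsto m_i$ fixes $e_1$ and is the identity modulo $e_1$. It is therefore a bijection of every subspace that contains $e_1$, and in particular of $\mathcal H$. Since $w_i\notin\mathcal H$, the vector $z$ determines $t$ and $\beta$. We complete the partition with the set $I_0=\{(x,z):x_1=0\}$.

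To arrange these sets in a tree, choose complete flags of $\F_q$-subspaces
\begin{equation}
\mathcal E=\mathcal E_0\supset\dots\supset\mathcal E_{N-2}=0,\qquad
\mathcal H=\mathcal H_0\supset\dots\supset\mathcal H_{N-2}=\F_qe_1\supset\mathcal H_{N-1}=0 .
\end{equation}
The children of the root are the leaf $I_0$ and one node for each class $g$. Below a class, specify $u$ modulo $\mathcal E_1,\mathcal E_2,\dots$ in turn. Then specify $t$ modulo $\mathcal H_1,\mathcal H_2,\dots$ in turn. Order siblings arbitrarily.

A node that specifies $g$ and $u$ modulo $\mathcal E_l$ is a union of at most $Nq$ cosets of $\mathcal E_l\times\F_q^N$, one for each $(i,\alpha)$. The leaf $I_0$ is a union of $q$ cosets of $\mathcal E_0\times\F_q^N$. A node that specifies $g$, $u$ and $t$ modulo $\mathcal H_l$ is a union of at most $Nq^2$ cosets of $\{0\}\times\mathcal H_l$, one for each $(i,\alpha,\beta)$. Here we used that $t\mapsto m_i$ maps $\mathcal H_l$ onto itself. There are at most $2N$ levels, and at most $q+1$ children per node. We have thus built a $\Lambda$-tree with $\Lambda=Nq^2$.

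\subsection{Proof of Theorem~\ref{thm:lazy}}

Take $N=n/k$ and the partition above. Then $\Lambda\le q^3$. By Lemma~\ref{lem:tree}, Lemma~\ref{lem:inv} applies with $\rho=q^{-11}$. This proves (b).

For (a), let $A$ be Hermitian with $\|A\|\le q^{-11}$, and let $I=I(g,u,t)$. The Clifford unitary for Eq.~\eqref{eq:emb} conjugates $A_I$ to a sum of Hermitian operators on distinct sites. Every Pauli coefficient of $A$ has modulus at most $\|A\|$, so each summand has norm at most $q^2\|A\|\le q^{-9}$. Apply Lemma~\ref{lem:site} to all these sites at once. Including the two Clifford unitaries, $e^{iA_I}$ has cost
\begin{equation}
(1+O(k^{-1/3}))\frac{2q^2}{\nu k}+O(n^3).
\end{equation}
The number of such factors is
\begin{equation}
\Big\lceil\frac q{N-2}\Big\rceil q^{N-2}q^{N-1}=\big(1+O(1/N)\big)\frac{D^2}{Nq^2}.
\end{equation}
The remaining factor $e^{iA_{I_0}}$ is block diagonal, with blocks of size $D/q$. By (F1) it has cost $O(n^3D^2/q)$. Since $q$ exceeds every fixed power of $n$, and $1/N\le k^{-1/3}$, the total is $(1+O(k^{-1/3}))\,2D^2/(\nu n)$. \qed

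\section{Layerwise approach to the lazy regime}\label{s:coarse}

\subsection{Diagonal unitaries in parallel}

Parallel synthesis of diagonal unitaries from linearly independent sets of parities is due to Refs.~\cite{Sun,YAZ}. The following weaker version suffices here and has a short proof.

\begin{lemma}\label{lem:diag}
Let $k_0=\lceil4\log_2n\rceil$, and let $m\in[n/2,n]$ be a multiple of $k_0$. Every diagonal unitary on $m$ qubits has cost $O(2^m\log^4n/n)$.
\end{lemma}

\begin{proof}
Use $N=m/k_0$ sites, with $q=2^{k_0}\ge n^4$. The unitary is a product of commuting rotations about $Z$ strings with labels $z\in\F_q^N$. The labels with $z_1=0$ give a diagonal unitary on $m-k_0$ qubits, of cost $O(n^32^m/q)$.

By Section~\ref{s:frames}, the other labels split into $O(q^{N-1}/N)$ sets $\{\alpha v_i\}$, indexed by $(g,u)$. In each set the $v_i$ are linearly independent. A Clifford unitary therefore conjugates the rotations of one set to a tensor product of diagonal unitaries on sites. By (F1), one set costs $O(n^3+k_0^3q)=O(k_0^3q)$. The total is $O(k_0^32^m/N)$.
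\end{proof}

\subsection{Storing many phases in few angles}

For a real function $\varphi$ on $\{0,1\}^{n-1}$, let $V_\varphi=\sum_x\ket x\bra x\otimes e^{i\varphi(x)Z/2}$.

\begin{lemma}\label{lem:coin}
For every $\varphi_0$ there is a $\varphi$, within $\pi/3$ of $\varphi_0$ modulo $2\pi$ at every point, such that $V_\varphi$ and $V_\varphi^\dagger$ have cost $O(D\log^4n/n^2)$.
\end{lemma}

\begin{proof}
Choose $p\in[n/4,n/3]$ such that $k_0$ divides $n-p$. Write $x=(y,x')$ with $y\in\{0,1\}^p$. Let $h$ be the least integer with $h2^h/4\ge2^p$, so that $2^h=O(2^p/n)$.

We use a detecting matrix of Lindstr\"om's type~\cite{Lindstrom}. There are at least $h2^h/4$ pairs $(S,j)$ with $S\subseteq\{1,\dots,h\}$ and $j$ an integer in $[0,|S|/2)$. Assign a different pair to each $y$. For the pair of $y$, choose $4^j$ of the $2^{|S|-1}$ subsets of $S$ that have even size. For $\Omega\subseteq\{1,\dots,h\}$, set $f_y(\Omega)=1$ if $\Omega\cap S$ is a chosen subset, and $f_y(\Omega)=0$ otherwise.

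The sum $\sum_{\Omega\subseteq S'}(-1)^{|\Omega|}f_y(\Omega)$ equals $4^j$ if $S'=S$. It vanishes if $S'\not\subseteq S$, as one sees by toggling an element of $S'\setminus S$. Given real numbers $s_{S'}$, put $t_\Omega=(-1)^{|\Omega|}\sum_{S'\supseteq\Omega}s_{S'}$. Then
\begin{equation}\label{eq:coin}
\sum_\Omega f_y(\Omega)\,t_\Omega=4^js_S+\big(\text{a combination of the }s_{S'}\text{ with }S'\subsetneq S\big).
\end{equation}

For any finite list of angles $a_0,a_1,\dots$, there is a real $s$ such that each $4^js$ is within $\pi/3$ of $a_j$ modulo $2\pi$. To find it, for $j=0,1,\dots$ change $s$ by at most $\pi4^{-j}$ so as to match $a_j$ exactly. Later changes move $4^js$ by at most $\pi(1/4+1/16+\cdots)=\pi/3$. Choosing the $s_S$ in order of increasing $|S|$, we can therefore bring Eq.~\eqref{eq:coin} within $\pi/3$ of $\varphi_0(y,x')$ for all $y$. Do this for each $x'$, and set
\begin{equation}
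\varphi(y,x')=\sum_\Omega f_y(\Omega)\,t_\Omega(x').
\end{equation}

Let $G_\Omega=\sum_{x'}\ket{x'}\bra{x'}\otimes e^{it_\Omega(x')Z/4}$, a diagonal unitary on the last $n-p$ qubits. Let $C_\Omega$ flip the last qubit when $f_y(\Omega)=1$. It is a product of at most $2^p$ multiply controlled gates. We have $V_\varphi=\prod_\Omega G_\Omega C_\Omega G_\Omega^\dagger C_\Omega$. By Lemma~\ref{lem:diag} and (F1), its cost is
\begin{equation}
2^h\cdot O\big(2^{n-p}\log^4n/n+n^32^p\big)=O(D\log^4n/n^2).
\end{equation}
Negating all $t_\Omega$ gives $V_\varphi^\dagger$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coarse}}

Suppose that, up to a phase, the target is $Ce^{iH}$, where $C$ is the circuit built so far and $H$ is traceless and Hermitian. Initially $C=1$ and $\|H\|_2\le\pi$.

\emph{A descent direction.} We use the fourth-moment method, as in Ref.~\cite{AE}. Let $u,u'$ be a Haar-random orthonormal pair, and put $a=\bra{u'}H\ket u$ and $\sigma^2=\bra uH^2\ket u-\bra uH\ket u^2$. Given $u$, the means of $|a|^2$ and $|a|^4$ are $\sigma^2/(D-1)$ and $2\sigma^4/(D(D-1))$. Also, $\mathbb E\sigma^2=\Tr H^2/(D+1)$ and $\mathbb E\sigma^4\le2(\Tr H^2)^2/(D(D+1))$. Hence
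\begin{equation}
\mathbb E|a|^2=\frac{\Tr H^2}{D^2-1}\ge\frac{\|H\|_2^2}D,\qquad\mathbb E|a|^4\le4\big(\mathbb E|a|^2\big)^2 .
\end{equation}
H\"older's inequality gives $\mathbb E|a|\ge(\mathbb E|a|^2)^{3/2}/(\mathbb E|a|^4)^{1/2}$ for any random variable $a$.

Now draw $W_0$ from the design, and put $a_x=\bra{x1}W_0^\dagger HW_0\ket{x0}$ for $x\in\{0,1\}^{n-1}$. Applying (F3) with $H$ normalized to $\|H\|_2=1$, we get $\mathbb E|a_x|\ge\|H\|_2/(3\sqrt D)$. Some $W_0$ in the design therefore satisfies $\sum_x|a_x|\ge\sqrt D\,\|H\|_2/6$.

Apply Lemma~\ref{lem:coin} with $\varphi_0(x)=-\arg a_x$, and let $S=W_0V_\varphi X_nV_\varphi^\dagger W_0^\dagger$. Then $S$ is Hermitian, $S^2=1$, and
\begin{equation}
\eta:=\tau(SH)=\frac2D\sum_x\operatorname{Re}\big(e^{i\varphi(x)}a_x\big)\ge\frac1D\sum_x|a_x|\ge\frac{\|H\|_2}{6\sqrt D}.
\end{equation}
The unitary $e^{i\eta S}$ has cost $O(D\log^4n/n^2)$.

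\emph{Decay of the residual.} By Duhamel's formula, the path $s\mapsto\exp(i(1-s)\eta S+isH)$, $0\le s\le1$, has length at most $\|H-\eta S\|_2$ in the bi-invariant metric given by $\|\cdot\|_2$. The geodesics of this metric through the identity are one-parameter subgroups. Thus $e^{-i\eta S}e^{iH}=e^{iH'}$ for some Hermitian $H'$ with
\begin{equation}
\|H'\|_2^2\le\|H-\eta S\|_2^2=\|H\|_2^2-\eta^2\le\Big(1-\frac1{36D}\Big)\|H\|_2^2 .
\end{equation}
Replace $C$ by $Ce^{i\eta S}$, and $H$ by the traceless part of $H'$. After $O(D\log(n/r))$ steps we have $\|H\|_2\le r/n^3$, and the total cost is within Eq.~\eqref{eq:coarse}.

\emph{Removing outliers.} At most $D/n^6$ eigenvalues of $H$ now exceed $r$ in modulus. Move the corresponding rank-one rotations from $e^{iH}$ into $C$. By (F1), they cost $O(D^2/n^3)$ in total. The remaining residual is within $r$ of the identity in operator norm. \qed

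\section{Supervised learning}\label{s:data}

We now prove Theorem~\ref{thm:main}. For (a), it suffices to bound the cost of a solution by the right-hand side of Eq.~\eqref{eq:main}. Any further layers can be fixed arbitrarily and absorbed into the outputs.

\subsection{All unitaries}

Let $\kappa(n)$ be the largest cost of an $n$-qubit unitary. Put $k=\lceil n^{3/5}\rceil$ and $n'=k\lfloor n/k\rfloor$. Apply Theorem~\ref{thm:coarse} on $n'$ qubits, with $r=2^{-12k-1}$. It writes any $n'$-qubit unitary as $Ce^{iB}$, where $\|B\|\le2^{-12k}$ and $C$ has cost $O(4^{n'}k\log^4n/n^2)$. Theorem~\ref{thm:lazy} implements $e^{iB}$. Hence $\kappa(n')\le(1+O(n^{-1/5}))\,2\cdot4^{n'}/(\nu n')$.

Iterating (F2) gives $\kappa(n)\le4^{n-n'}(\kappa(n')+O(n^32^n))$. Since $n-n'<k$, we obtain for all $n\ge2$
\begin{equation}\label{eq:kappa}
\kappa(n)\le\big(1+O(n^{-1/5})\big)\frac{2\cdot4^n}{\nu n}.
\end{equation}

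\subsection{Large training sets: $M\ge Dn^{-1/5}$}

Choose $Q=2^j$ with $n\le Q<2n$, and split off the first $j$ qubits. Put $\mu=\lceil MQ/D\rceil$ and $M'=\mu D/Q$. Let $\Pi$ project onto the first $M'$ basis states.

Let $W_1$ and $W_2$ be unitaries whose first $M$ columns are the inputs and the outputs, respectively. Put $\rho=1/(128Q^4)$ and $r=\rho/64$. Theorem~\ref{thm:coarse}, applied to $W_1^\dagger$ and $W_2$, gives unitaries $C_1,C_2$ of cost $O(D^2\log^5n/n^2)$ such that
\begin{equation}
E_1=C_1W_1,\qquad E_2=C_2^\dagger W_2
\end{equation}
are within $r$ of the identity. If $GE_1\Pi=E_2\Pi$, then $C_2GC_1$ fits the data.

Consider the Hermitian $Q\times Q$ matrices whose lower right $(Q-\mu)\times(Q-\mu)$ block vanishes. They have a basis $P_1,\dots,P_p$, with $p=2Q\mu-\mu^2$, made of matrices $\ket a\bra a$, $\ket a\bra b+\ket b\bra a$ and $i\ket a\bra b-i\ket b\bra a$. Every $D\times D$ matrix decomposes linearly as
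\begin{equation}
A=\sum_{s=1}^pP_s\otimes A_s+A',\qquad A'=(1-\Pi)A(1-\Pi).
\end{equation}
Each term has norm at most $\|A\|$, and is Hermitian if $A$ is. Define
\begin{equation}
G(A)=\prod_{s=1}^pe^{iP_s\otimes A_s},\qquad F(A)=G(A)\,E_1e^{iA'}E_1^\dagger .
\end{equation}
For $\|A\|\le\rho$, Eq.~\eqref{eq:crude} gives $\|F(A)-1-iA\|\le(2Q^2\rho)^2+2r\rho\le\rho/16$. Also, $E_2E_1^\dagger=e^{iB}$ with $\|B\|\le\pi r\le\rho/4$. By Lemma~\ref{lem:inv}, some Hermitian $A$ has $F(A)=E_2E_1^\dagger$. Since $e^{iA'}\Pi=\Pi$, it satisfies $G(A)E_1\Pi=E_2\Pi$.

To bound the cost, diagonalize $A_s=V_s\Delta_sV_s^\dagger$. Each $e^{iP_s\otimes\Delta_s}$ is a product of $D/Q$ two-level unitaries. Neighboring basis changes merge into $V_s^\dagger V_{s+1}$. Thus $G(A)$ has cost at most
\begin{equation}
(p+1)\,\kappa(n-j)+O(pn^3D).
\end{equation}
Here $p(D/Q)^2=d_{M'}\le d_M+2D^2/n$, while $d_M\ge DM\ge D^2n^{-1/5}$. By Eq.~\eqref{eq:kappa}, the total cost, including $C_1$ and $C_2$, is $(1+O(n^{-1/5}))\,2d_M/(\nu n)$.

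\subsection{Intermediate training sets: $n^{1/5}\le M\le Dn^{-1/5}$}

We first recall the Householder construction. Let $\xi_1,\dots,\xi_M$ and $\xi_1',\dots,\xi_M'$ lie in a subspace $\mathcal S$ and have the same Gram matrix. Then at most $M$ rank-one rotations about vectors in $\mathcal S$ take the first list to the second. Indeed, suppose that the first $a-1$ vectors already agree and that $\xi_a\neq\xi_a'$. The unit vector $v\propto\xi_a'-\xi_a$ is orthogonal to the earlier vectors, and $|\langle v|\xi_a\rangle|=|\langle v|\xi_a'\rangle|$. A rotation about $v$ therefore matches the $a$th vector and fixes the earlier ones.

Write $n=j+2m$, with $j\in\{0,1\}$. Split the chain into a label of $j$ qubits and two registers of $m$ qubits. Consider the group of unitaries $\sum_x\ket x\bra x\otimes U_x\otimes V_x$. Using (F2) and running the two registers in parallel, each element has cost at most $2^j\kappa(m)+O(n^32^m)$.

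By the Schmidt decomposition, every vector is mapped by some element of this group to a vector with at most $2^{m+1}$ nonzero amplitudes. Each of the $M$ rotations that take the inputs to the outputs is thus conjugate, by a group element, to a rotation of cost $O(n^32^m)$. As in Ref.~\cite{Iten}, neighboring group elements merge. The total cost is at most
\begin{equation}
(M+1)\big(2^j\kappa(m)+O(n^32^m)\big)\le\big(1+O(n^{-1/5})\big)\frac{4DM}{\nu n}.
\end{equation}
In this range $2DM=(1+O(n^{-1/5}))d_M$, as required.

\subsection{Small training sets: $M\le n^{1/5}$}

Write $n=j+2m$, where now $Q=2^j$ satisfies $n\le Q<4n$. Number the values of the label $x=1,\dots,Q$, and let $\Pi_x$ project onto label $x$. Collect the inputs and outputs as the columns of isometries $\Phi$ and $\Psi$.

For Haar-random $W$, the $M\times M$ matrix $\Phi^\dagger W^\dagger\Pi_xW\Phi$ has mean $1/Q$ times the identity. By (F4), its entries have variance $O(1/D)$. Since $Q$ and $M$ are polynomial in $n$, (F3) gives an element of the design for which all $Q$ of these matrices are at most $1/(Q-1)$. The same argument applies to $\Psi$. At cost $O(n^3)$ we may therefore assume that
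\begin{equation}\label{eq:flat}
\Phi^\dagger\Pi_x\Phi\le\frac1{Q-1},\qquad\Psi^\dagger\Pi_x\Psi\le\frac1{Q-1}\qquad\text{for all }x.
\end{equation}

Decompose the Hilbert space into a reservoir and $Q$ blocks,
\begin{equation}
\mathcal R=\mathbb C^Q\otimes\ket0\otimes\mathbb C^{2^m},\qquad
\mathcal B_x=\ket x\otimes\ket0^\perp\otimes\mathbb C^{2^m}.
\end{equation}
We interpolate between $\Xi_0=\Phi$ and $\Xi_{Q+1}=\Psi$. For $1\le x\le Q$, let the rows of $\Xi_x$ vanish on $\mathcal B_1$, agree with $\Psi$ on $\mathcal B_2,\dots,\mathcal B_x$, and agree with $\Phi$ on $\mathcal B_{x+1},\dots,\mathcal B_Q$. By Eq.~\eqref{eq:flat}, the Gram matrices of these $Q-1$ components add up to at most the identity. Since $\dim\mathcal R\ge M$, we can choose the component in $\mathcal R$ so that $\Xi_x$ is an isometry.

Consecutive isometries differ only on $\mathcal R\oplus\mathcal B_x$ for a single $x$. Their components in this subspace therefore have the same Gram matrix. Hence at most $(Q+1)M$ rank-one rotations take $\Phi$ to $\Psi$, each about a vector in some $\mathcal R\oplus\mathcal B_x$.

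Given such a vector, bring its component in $\mathcal B_x$ to Schmidt form by a unitary $1\otimes U\otimes V$ with $U\ket0=\ket0$. This preserves $\mathcal R$, so the result has at most $(Q+1)2^m$ nonzero amplitudes. Neighboring basis changes merge as before, and each has cost at most $\kappa(m)$. Since $Q4^m=D$, the total cost is at most
\begin{equation}
\big((Q+1)M+1\big)\big(\kappa(m)+O(n^3Q2^m)\big)\le\big(1+O(n^{-1/5})\big)\frac{2d_M}{\nu n}.
\end{equation}
The three ranges cover all $M$. This proves Theorem~\ref{thm:main}(a).

\subsection{The lower bound}

We include the counting argument of Refs.~\cite{SMB,Iten} for completeness. A circuit with $T$ layers has $G\le nT/2$ two-qubit gates, and there are finitely many layouts. Fix one.

Every two-qubit gate consists of single-qubit gates on its inputs, a three-parameter interaction, and single-qubit gates on its outputs. Merging the input gates backward leaves nine parameters per two-qubit gate. For CZ gates, use Euler angles for the two output gates and commute one $Z$ rotation of each backward through the CZ. This leaves four parameters per gate. In both cases the initial single-qubit gates add $3n$ parameters.

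For fixed inputs, the output rays are thus a smooth function of at most $\nu nT/2+3n$ real parameters. Ordered $M$-tuples of orthogonal rays form a manifold of dimension $d_M-M$. Under the hypothesis of (b), this dimension exceeds the number of parameters, so the reachable set has measure zero. This proves Theorem~\ref{thm:main}(b). \qed

\end{document}
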